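\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\jet}{\mathsf j}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\Hp}{\mathbb H^2}

\title{Short Proofs of Adjoint Convergence and Local Recovery Stability
for Constrained Dynamic Portfolio Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give shorter, self-contained proofs of the two main theorems of Jeon, Huh,
Koo, and Lim (2026).  The first says that gradients and Hessians computed by
backpropagation through time, with latent controls frozen, converge after
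conditioning to the first- and second-order adjoints of the stochastic maximum
principle.  We treat the gradient and Hessian as one unknown.  An exact
interpolation turns its recursion into one linear backward equation whose
driver contains an orthogonal projection, and one energy estimate gives strong
convergence.  We assume coefficient bounds along the trajectories and $L^2$
convergence of the first two state derivatives of the coefficients and
rewards.  Both follow from the original hypotheses, whose a priori energy
bound and $O(h)$ projection condition are not used.  The same estimate and one
quadratic inequality give the second theorem, an end-to-end bound for the
recovered portfolio.  That theorem retains the original conditions of
localization, bounded adjoints, quadratic growth, common-state stability, and
strong concavity.
\end{abstract}

\section{Introduction}\label{sec:intro}

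Continuous-time portfolio choice in the tradition of \citet{merton} places the
control in the diffusion coefficient.  The general maximum principle for such
problems involves a vector adjoint and a matrix adjoint, each defined by a
backward stochastic differential equation (BSDE) \citep{peng}.  \citet{jhkl}
compute both by fixed-latent open-loop backpropagation through time
(OL-BPTT): they simulate a feasible policy, freeze its latent outputs,
differentiate the realized payoff twice, and take conditional expectations.  A
quadratic program (QP) then converts the adjoints into a constrained
portfolio.

Their analysis rests on two theorems.  Their Theorem~1 identifies the limit of
the OL-BPTT sensitivities.  Its proof expands the transition derivatives to
the second Wiener chaos, estimates the interaction of that chaos with the
projection residuals, and sorts the remainders into three classes.  BSDE
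stability is then applied to the vector and matrix equations in turn.  Two
properties of the discrete adjoints are assumed along the way: a mesh-uniform
energy bound and an $O(h)$ bound on a projection error.  Their Theorem~2
bounds the error of the recovered portfolio and uses two further BSDE
stability arguments.

Related work interprets adjoints as conditional means of pathwise
sensitivities in continuous time \citep{mt,dh}, and \citet{hk} give an earlier
BPTT--BSDE correspondence based on one-step projections.  The closest other
result is due to \citet{dc}.  They also freeze the controls, allow jumps, and
need no projection condition, but their convergence result is weak and
concerns the first-order adjoint.  To our knowledge, the argument of
\citet{jhkl} is the only earlier proof of the strong second-order statement.

We prove both theorems in full from three observations.
\begin{enumerate}[label=(\roman*)]
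\item \emph{One unknown.}  Composition with a smooth map acts linearly on the
pair (gradient, Hessian).  The two recursions and the two BSDEs therefore
become one recursion and one BSDE.  The whole discretization remainder is a
single conditional expectation, bounded by Cauchy--Schwarz.

\item \emph{A projection in the driver.}  The discrete adjoints are the grid
values of an It\^o process whose driver depends on its projection onto adapted
step processes.  This projection is a contraction, so the usual energy
estimate survives.  The orthogonal residuals play no part in the convergence
proof, and their vanishing follows from it.

\item \emph{One estimate for both theorems.}  With the projection replaced by
the identity, the same lemma compares the adjoints of two controls.  A single
inequality for the QP then bounds both the policy error and the objective gap.
\end{enumerate}

The tools have known sources.  The weighted energy method is that of
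\citet{epq}, and interpolation by martingale representation is standard for
BSDE schemes \citep{bt,zhang}.  \citet{gl} and \citet{lx} control
discretization errors by the projection error of the \emph{limiting}
integrand, which vanishes without regularity assumptions; we use the same
idea.  Projected drivers appear in the finite transposition method
\citep{wwz}.  Second-order adjoints are treated as first-order objects on an
enlarged space by \citet{imm} and, through tensor products, by \citet{sw}.
The chain-rule step and the outline of the second proof come from
\citet{jhkl}.  Our contribution is the reduction that makes their remaining
estimates unnecessary.  Beyond basic It\^o calculus, the only result we quote
is well-posedness of Lipschitz BSDEs.

Section~\ref{sec:model} fixes the model, Section~\ref{sec:lift} merges the
adjoint systems, and Section~\ref{sec:main} states the theorems and compares
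their hypotheses with the original ones.
Appendices~\ref{app:energy}--\ref{app:recovery} contain the proofs.

\section{Portfolio Model and Fixed-Latent Rollouts}\label{sec:model}

\subsection{Model and Feasible Coordinates}

Let $W$ be a $d_W$-dimensional Brownian motion with augmented filtration
$(\mathcal F_t)_{t\le T}$.  The state $S=(X,Y)$ consists of positive wealth and
a factor vector, and the control $u=(\pi,C)$ of risky weights and consumption.
With market coefficients depending on $(t,y)$,
\begin{gather*}
dX=[X(r+\pi^\top\alpha)-C]\,dt+X\pi^\top v\,dW,
\qquad dY=\beta_Y\,dt+\sigma_Y\,dW,\\
J(u)=\E\Bigl[\int_0^Te^{-\rho t}U(C_t)\,dt+g(S_T)\Bigr],
\qquad g(x,y)=Ke^{-\rho T}U(x).
\end{gather*}
Pointwise constraints enter through a chart $u=\Psi(t,s,a)$ of the feasible
controls, where $s=(x,y)$ and $a$ is the latent coordinate.  Let $b$,
$\sigma=(\sigma^1,\dots,\sigma^{d_W})$, and $\ell$ be the drift, diffusion,
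and running reward after composition with $\Psi$.  They are Borel functions of
$(t,s,a)$, and they and $g$ are $C^2$ in $s$.  The wealth rows are $b^X=x\mu$
and $\sigma^X=x\nu^\top$, where
\[
m:=(\mu,\nu):=(r+\pi^\top\alpha-C/x,\ v^\top\pi).
\]
The symbol $D$ denotes the gradient or Jacobian in $s$ at fixed $(t,a)$, so it
passes through $\Psi$.  We abbreviate $\jet\psi:=(D\psi,D^2\psi)$.

Finite-dimensional norms $|\cdot|$ are Euclidean.  The space $\Hp$ of
progressively measurable processes and the space $\Sp$ of continuous adapted
processes have norms
\[
\|\chi\|^2:=\E\int_0^T|\chi_t|^2dt,
\qquad
\|\chi\|_{\Sp}^2:=\E\sup_{t\le T}|\chi_t|^2 .
\]
The first is also the $L^{2,2}$ norm of \citet{jhkl}; we use the second for
step processes as well.  The sign $\lesssim$ hides a deterministic constant
independent of the mesh and the grid index.

\subsection{Rollouts and Their Sensitivities}

Let $h=T/N$, $t_k=kh$, $\Delta W_k=W_{t_{k+1}}-W_{t_k}$, and
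$\E_k=\E[\,\cdot\mid\mathcal F_{t_k}]$.  A rollout is an adapted sequence
$(S_k,a_k)$ with $S_{k+1}=S_k+\varphi_k(S_k)$; in the application, $a_k$ is the
detached output of a neural policy.  Wealth follows the exponential--Euler
scheme
\begin{equation}\label{eq:scheme}
\varphi_k^X(s)=x(e^{w}-1),
\qquad w=(\mu-\tfrac12|\nu|^2)h+\nu^\top\Delta W_k,
\end{equation}
with $m$ evaluated at $(t_k,s,a_k)$.  The factor increment $\varphi_k^Y$ is the
Euler--Maruyama increment $\beta_Yh+\sigma_Y\Delta W_k$.  When
$\beta_Y=\kappa(\bar y-y)$ and $\sigma_Y$ is constant, it may instead be the
exact Ornstein--Uhlenbeck (OU) increment, which is
$(I-e^{-\kappa h})(\bar y-y)$ plus an innovation that does not depend on $s$.

Holding the realized $a_k$ and the noise fixed, define the continuation payoffs
\begin{equation}\label{eq:payoff}
\mathcal J_N=g,\qquad
\mathcal J_k(s)=h\,\ell(t_k,s,a_k)+\mathcal J_{k+1}(s+\varphi_k(s)).
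\end{equation}
The raw sensitivities, their adapted versions, and the Brownian coefficients are
\begin{gather*}
\widetilde p_k=(\widetilde\lambda_k,\widetilde P_k):=\jet\mathcal J_k(S_k),
\qquad p_k=(\lambda_k,P_k):=\E_k\widetilde p_k,\\
q_k^i=(Z_k^i,R_k^i):=h^{-1}\E_k[p_{k+1}\Delta W_k^i].
\end{gather*}
A subscript $k$ on a coefficient means evaluation at $(t_k,S_k,a_k)$.  A
superscript $h$ denotes the step process taking the $k$th value on
$[t_k,t_{k+1})$, with $p^h_T=p_N$.  For a rollout started at a later grid time
$t_{\rm in}$, read $[t_{\rm in},T]$ for $[0,T]$ throughout; we never use
triviality of $\mathcal F_0$.

\section{The Adjoint Systems as One Linear Equation}\label{sec:lift}

Along a continuous-time state--control pair $(S_t,a_t)$, put
$\mathcal H=\ell+\lambda^\top b+\sum_i(Z^i)^\top\sigma^i$.  The chart-reduced
adjoint systems are
\begin{equation}\label{eq:adjoints}
\begin{aligned}
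-d\lambda&=D\mathcal H\,dt-\sum_iZ^i\,dW^i,\\
-dP&=\Bigl[D^2\mathcal H+(Db)^\top P+P\,Db
 +\sum_i(D\sigma^i)^\top P\,D\sigma^i\\
&\qquad+\sum_i\bigl\{(D\sigma^i)^\top R^i+R^iD\sigma^i\bigr\}\Bigr]dt
 -\sum_iR^i\,dW^i,
\end{aligned}
\end{equation}
with $(\lambda_T,P_T)=\jet g(S_T)$.  Along an optimal pair, these are by
definition the adjoints of the maximum principle.

For a $C^2$ vector field $\psi$, define two linear maps on pairs consisting of
a vector and a symmetric matrix:
\begin{align*}
\mathcal L_1[\psi](\lambda,P)
&:=\Bigl((D\psi)^\top\lambda,\ (D\psi)^\top P+P\,D\psi
 +\sum_j\lambda^jD^2\psi^j\Bigr),\\
\mathcal L_2[\psi](\lambda,P)&:=\bigl(0,\ (D\psi)^\top P\,D\psi\bigr).
\end{align*}
The first depends linearly on $\psi$ and the second quadratically.  Set
$p=(\lambda,P)$, $q^i=(Z^i,R^i)$, $\Xi=(p,q)$, $f=\jet\ell$, and
\[
M^0:=\mathcal L_1[b]+\sum_i\mathcal L_2[\sigma^i],
\qquad M^i:=\mathcal L_1[\sigma^i],
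\qquad \Lambda\Xi:=M^0p+\sum_iM^iq^i .
\]
Sums over $i$ run from $1$ to $d_W$, and $q\,dW$ means $\sum_iq^i\,dW^i$.

\begin{proposition}[Joint linear form]\label{prop:lift}
System \eqref{eq:adjoints} is the linear BSDE
\begin{equation}\label{eq:bsde}
-dp=F\,dt-q\,dW,\qquad F=f+\Lambda\Xi,\qquad p_T=\jet g(S_T).
\end{equation}
With the derivatives of $\varphi_k$ taken at $S_k$, the raw sensitivities satisfy
\begin{equation}\label{eq:chain}
\widetilde p_k=hf_k+\mathcal T_k\widetilde p_{k+1},
\qquad
\mathcal T_k:=I+\mathcal L_1[\varphi_k]+\mathcal L_2[\varphi_k].
\end{equation}
\end{proposition}

\begin{proof}
Expanding $D\mathcal H$ and $D^2\mathcal H$ in \eqref{eq:adjoints} gives the
two components of $f+\Lambda\Xi$.  With $A_k=I+D\varphi_k(S_k)$ and
$B_k^j=D^2\varphi_k^j(S_k)$, we have
$\mathcal T_k(\lambda,P)
=(A_k^\top\lambda,\ A_k^\top PA_k+\sum_j\lambda^jB_k^j)$.
Thus \eqref{eq:chain} is the chain rule applied to \eqref{eq:payoff}.
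\end{proof}

If $\Lambda$ is bounded, $f\in\Hp$, and $\jet g(S_T)\in L^2$, then
\eqref{eq:bsde} has a unique solution in $\Sp\times\Hp$ \citep{pp}.

\section{From Rollouts to Adjoints and Recovered Controls}\label{sec:main}

\subsection{Convergence of the OL-BPTT Sensitivities}

Consider rollouts on a sequence of meshes $h\to0$ and a limiting reference
pair $(S_t,a_t)$.

\begin{assumption}[Bounded Coefficients and Convergent Data]\label{ass:data}
The following conditions hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Bounds.}  Along all rollouts and the limiting pair, $m$,
$(1+x)Dm$, $xD^2m$, $\jet\beta_Y$, and $\jet\sigma_Y$ are bounded by one
deterministic constant.
\item \emph{Convergence.}  The step processes of $\jet b_k$, $\jet\sigma_k$,
and $\jet\ell_k$ lie in $\Hp$ and converge there to their values along the
limiting pair.  Likewise, $\jet g(S_N)\to\jet g(S_T)$ in $L^2$.
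\end{enumerate}
\end{assumption}

By the product rule, (i) bounds $\jet b$ and $\jet\sigma$, and hence $\Lambda$
and $\Lambda^h$, uniformly in $h$.

The hypotheses of Theorem~1 of \citet{jhkl} imply Assumption~\ref{ass:data}.
Their Assumptions~2 and~4(i) keep the trajectories in a compact localization
on which $x$, $1/x$, and the coefficients with two derivatives are bounded,
which gives (i).  Their Assumption~4(iii) supplies convergence of the
derivatives and of the states.  As $\jet g$ is continuous and bounded on the
localization, (ii) follows.

\begin{theorem}[OL-BPTT--adjoint correspondence]\label{thm:main}
Under Assumption~\ref{ass:data}, the following statements hold.

\noindent\textbf{(a) Pathwise identities.}
\[
\widetilde\lambda_k=hD\ell_k+A_k^\top\widetilde\lambda_{k+1},
\qquad
\widetilde P_k=hD^2\ell_k+A_k^\top\widetilde P_{k+1}A_k
+\sum_j\widetilde\lambda_{k+1}^jB_k^j .
\]
These contain the state derivatives of the chart and no derivative of the
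policy that generated $a_k$.

\noindent\textbf{(b) Adapted recursions.}
The residual $\xi_{k+1}:=p_{k+1}-\E_kp_{k+1}-q_k\Delta W_k$ is conditionally
centered and conditionally orthogonal to $\Delta W_k$, and
\begin{equation}\label{eq:recursion}
p_k-p_{k+1}
=h\bigl[f_k+\Lambda_k(\E_kp_{k+1},q_k)\bigr]-q_k\Delta W_k-\xi_{k+1}+e_k ,
\end{equation}
where
\[
\sum_kh^{-1}\E|e_k|^2=O(h),\qquad \sum_k\E|\xi_{k+1}|^2\to0 .
\]
The maximal partial sums of $(e_k)$ and $(\xi_{k+1})$ tend to zero in $L^2$.

\noindent\textbf{(c) Strong limit.}
If $(p,q)$ solves \eqref{eq:adjoints} along the limiting pair, then
\[
\|p^h-p\|_{\Sp}+\|q^h-q\|\to0 .
\]
That is, $(\lambda^h,P^h)\to(\lambda,P)$ in the $\Sp$ norm and
$(Z^h,R^h)\to(Z,R)$ in $\Hp$.  For an optimal limiting pair, the limits are the
adjoints of the maximum principle.

\noindent\textbf{(d) Wealth blocks.}
In the same sense, the conditional expectations of $\widetilde\lambda^X$,
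$\widetilde P^{XX}$, and $\widetilde P^{XY}$ converge to $\lambda^X$, $P^{XX}$,
and $P^{XY}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:bptt}.
\end{proof}

The two components of \eqref{eq:recursion} are the two discrete adjoint
recursions of \citet{jhkl}, with the same residuals and remainders.  Their
Assumptions~4(ii) and~4(iv) are not used.  By It\^o's isometry, the latter says
exactly that $\sum_k\E|\xi_{k+1}|^2\le C_{\rm proj}h$, so this rate is
available whenever it is imposed.

\begin{remark}[Scope of the bounds]
Wealth in \eqref{eq:scheme} is conditionally lognormal, so a literally compact
localization forces $\nu_k=0$.  Our proof does not exploit this, and
Assumption~\ref{ass:data} allows unbounded wealth.  For example, take constant
market coefficients, no factors, and the chart $(\pi,C)=(a^\pi,xa^C)$ with
bounded $a$.  Then $Dm=0$ and (i) holds.  If $a$ is constant, $a^C>0$, and $U$
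is a power utility, the scheme is exact and lognormal moments give (ii).
Models in which $xD_y\mu$ is unbounded are not covered, here or by the
original theorem.
\end{remark}

\subsection{End-to-End Stability of QP Recovery}

Let $u^*$ be a locally optimal charted control and $u^{\rm ref}$ a charted
reference control with the same initial state.  For each, put
$\zeta=Z-P\sigma$ and $\vartheta=(\lambda,\zeta,P)$.

\begin{assumption}[Reference Regularity]\label{ass:ref}
The two controls satisfy the following conditions.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Localization.}  On a set containing both trajectories, $b$,
$\sigma$, $\jet b$, $\jet\sigma$, $\jet\ell$, and $\jet g$ are bounded and
Lipschitz in $(s,a)$, and the inverse chart $(s,u)\mapsto a$ is Lipschitz, all
uniformly in $t$.
\item \emph{Bounded adjoints.}  The process $\Xi^*$ is essentially bounded.
\item \emph{Quadratic growth.}  For a constant $\kappa_{\rm qg}>0$,
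$\varepsilon_{\rm ref}:=J(u^*)-J(u^{\rm ref})
\ge\kappa_{\rm qg}\|u^{\rm ref}-u^*\|^2$.
\end{enumerate}
\end{assumption}

Write $\epsilon:=\sqrt{\varepsilon_{\rm ref}/\kappa_{\rm qg}}$.  Recovery takes
place along a common deployment-state process.  At that state, let
$\widehat\vartheta$, $\vartheta_\circ^{\rm ref}$, and $\vartheta_\circ^*$ be the
estimated, reference, and target inputs.  For an input $\vartheta$, the QP
maximizes $\mathcal Q(\pi;\vartheta)=\mathbf g^\top\pi-\frac12\pi^\top Q\pi$
over a nonempty closed convex set $\mathcal K_t$, where
\[
\mathbf g(\vartheta)=x\bigl[\lambda^X\alpha+v(\zeta^X)^\top
+v\sigma_Y^\top P^{YX}\bigr],
\qquad Q(\vartheta)=-x^2P^{XX}vv^\top .
\]
Let $\pi^*$ be the maximizer for $\vartheta_\circ^*$, let
$\widehat\pi\in\mathcal K$ be the numerical solution for $\widehat\vartheta$,
and let $N_{\mathcal K}$ denote the normal cone.  The gap and the solver
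residual are
\[
G^{\rm qp}:=\mathcal Q(\pi^*;\vartheta_\circ^*)
-\mathcal Q(\widehat\pi;\vartheta_\circ^*),
\qquad
r^{\rm qp}:=\operatorname{dist}\bigl(0,\,
Q(\widehat\vartheta)\widehat\pi-\mathbf g(\widehat\vartheta)
+N_{\mathcal K}(\widehat\pi)\bigr).
\]

\begin{assumption}[Common-State Inputs and QP Regularity]\label{ass:qp}
Along the deployment states:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Numerical errors.}
$\|(\widehat\lambda,\widehat P)-(\lambda_\circ^{\rm ref},P_\circ^{\rm ref})\|
\le C_{\rm ol}\delta_{\rm ol}$,
$\|\widehat\zeta-\zeta_\circ^{\rm ref}\|\le\delta_\zeta$, and
$\|r^{\rm qp}\|\le\delta_{\rm qp}$.
\item \emph{Common-state bridge.}
$\|\vartheta_\circ^{\rm ref}-\vartheta_\circ^*\|\le C_{\rm cs}\epsilon$.
\item \emph{Regularity.}  Uniformly in $(t,\omega)$, $\widehat\pi$ is bounded,
$(\mathbf g,Q)$ is Lipschitz in $\vartheta$, and
$Q(\vartheta_\circ^*)\succeq\underline\lambda I$ with $\underline\lambda>0$.
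\end{enumerate}
\end{assumption}

These conditions are contained in the hypotheses of Theorem~2 of
\citet{jhkl}; see their Assumptions~2, C.1, D.1, and~D.2 and the conditions of
their Proposition~D.3.  Since $(\mathbf g,Q)$ is linear in $\vartheta$, their
local Lipschitz bound is a global one.

\begin{theorem}[End-to-end stability]\label{thm:e2e}
Under Assumption~\ref{ass:ref}, along the paired trajectories,
\begin{equation}\label{eq:paired}
\|u^{\rm ref}-u^*\|\le\epsilon,
\qquad
\|S^{\rm ref}-S^*\|_{\Sp}+\|\vartheta^{\rm ref}-\vartheta^*\|\lesssim\epsilon .
\end{equation}
If Assumption~\ref{ass:qp} also holds and
$\eta:=\delta_{\rm ol}+\delta_\zeta+\delta_{\rm qp}+\epsilon$, then
\begin{equation}\label{eq:e2e}
\|\widehat\pi-\pi^*\|\lesssim\eta,
\qquad
\E\int_0^T|G_t^{\rm qp}|\,dt\lesssim\eta^2 .
\end{equation}
The constants depend only on $T$, the dimensions, $C_{\rm ol}$, $C_{\rm cs}$,
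$\underline\lambda$, and the assumed uniform and Lipschitz bounds.  Without
numerical errors, the two quantities in \eqref{eq:e2e} are
$O(\sqrt{\varepsilon_{\rm ref}})$ and $O(\varepsilon_{\rm ref})$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:recovery}.
\end{proof}

\section{Conclusion}

Once the gradient and Hessian are kept together, both theorems become
perturbation statements for the single linear equation \eqref{eq:bsde}.  Time
discretization perturbs its coefficients and inserts a projection, while a
change of control perturbs only its data.  The convergence theorem needs no
hypothesis on the discrete adjoints.  The recovery theorem remains local, and
quadratic growth and the common-state bridge remain assumptions, as in
\citet{jhkl}.

\appendix
\numberwithin{equation}{section}

\section{An Energy Estimate with a Projected Driver}\label{app:energy}

The orthogonal projection of $\Hp$ onto adapted step processes is
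\[
(\Pi_h\chi)_t=\frac1h\,\E_k\int_{t_k}^{t_{k+1}}\chi_{t'}\,dt',
\qquad t\in[t_k,t_{k+1}).
\]
It is a contraction on each grid cell.  Moreover, $\Pi_h\chi\to\chi$ for every
$\chi\in\Hp$.  Indeed, bounded continuous adapted processes are dense, and for
them left-endpoint sampling already converges.

\begin{lemma}[Stability with a projected driver]\label{lem:energy}
Let $\Lambda$ be any progressively measurable linear map with $|\Lambda|\le L$,
and put $\beta=8L^2+4L+2$.  Let $\Pi$ be the identity, or $\Pi_h$ with
$\beta h\le1$.  If $(\delta p,\delta q)\in\Sp\times\Hp$ and $\varrho\in\Hp$
satisfy
\[
-d(\delta p)=\delta F\,dt-\delta q\,dW,
\qquad \delta F=\Lambda\,\Pi(\delta p,\delta q)+\varrho,
\]
then, with a constant depending only on $L$ and $T$,
\[
\|\delta p\|_{\Sp}+\|\delta q\|+\|\delta F\|
\lesssim\|\delta p_T\|_{L^2}+\|\varrho\| .
\]
\end{lemma}

\begin{proof}
Use the equivalent norm $\|\chi\|_\beta^2=\E\int_0^Te^{\beta t}|\chi_t|^2dt$.
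The weight varies by a factor of at most $e<4$ on a cell, so
$\|\Pi\chi\|_\beta\le2\|\chi\|_\beta$.  Apply It\^o's formula to
$e^{\beta t}|\delta p_t|^2$.  The stochastic integral has mean zero because
$(\delta p,\delta q)\in\Sp\times\Hp$.  Hence, by Young's inequality,
\begin{align*}
\beta\|\delta p\|_\beta^2+\|\delta q\|_\beta^2
&\le e^{\beta T}\E|\delta p_T|^2
+2\|\delta p\|_\beta
\bigl(2L\|\delta p\|_\beta+2L\|\delta q\|_\beta+\|\varrho\|_\beta\bigr)\\
&\le e^{\beta T}\E|\delta p_T|^2+(\beta-1)\|\delta p\|_\beta^2
+\tfrac12\|\delta q\|_\beta^2+\|\varrho\|_\beta^2 .
\end{align*}
This bounds $\|\delta p\|$ and $\|\delta q\|$, and therefore $\|\delta F\|$.
The $\Sp$ bound follows from Doob's inequality, since
$|\delta p_t|\le\E\bigl[|\delta p_T|+\int_0^T|\delta F_{t'}|\,dt'
\mid\mathcal F_t\bigr]$.
\end{proof}

\section{Convergence of Fixed-Latent OL-BPTT}\label{app:bptt}

\subsection{The One-Step Defect}

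In this subsection, $O(h^\gamma)$ denotes a random quantity whose conditional
$L^\theta$ norm given $\mathcal F_{t_k}$ is $\lesssim h^\gamma$ for each finite
$\theta\ge1$.

\begin{lemma}[Mean and size of the defect]\label{lem:step}
Under Assumption~\ref{ass:data}(i),
\begin{equation}\label{eq:step}
\mathcal T_k=I+hM_k^0+\sum_iM_k^i\Delta W_k^i+\mathcal E_k,
\qquad \mathcal E_k=O(h),\qquad \E_k\mathcal E_k=O(h^{3/2}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi=\varphi_k-hb-\sigma\Delta W_k$ be the departure from the
Euler--Maruyama increment, as a function of $s$ at fixed $(t_k,a_k)$.  We first
show that, at $s=S_k$,
\begin{equation}\label{eq:psi}
\jet\psi=O(h),\qquad \E_k\,\jet\psi=O(h^2).
\end{equation}
The factor block of $\psi$ vanishes for Euler--Maruyama.  For the OU
transition, its only nonzero derivative is $e^{-\kappa h}-I+\kappa h=O(h^2)$.

The wealth block is $\psi^X=x\Upsilon(m)$, where
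$\Upsilon(m)=e^w-1-w-\frac12|\nu|^2h$.  By Assumption~\ref{ass:data}(i), the
entries of $\jet\psi^X$ are linear combinations of $\Upsilon$ and its first two
$m$-derivatives, with bounded $\mathcal F_{t_k}$-measurable coefficients.  As
$\Delta W_k$ is independent of $\mathcal F_{t_k}$, it suffices to estimate
these for deterministic $m$ in a bounded set.  Denote $m$-derivatives by
primes.  Then $w,w',w''=O(h^{1/2})$ and $e^{|w|}=O(1)$, so
\[
e^w-1-w,\qquad (e^w-1)w',\qquad e^w\,w'\otimes w'+(e^w-1)w''
\]
are all $O(h)$.  Thus $\Upsilon,\Upsilon',\Upsilon''=O(h)$.  These bounds also
justify differentiating the lognormal identity $\E\Upsilon=e^{\mu h}-1-\mu h$
twice, which shows that all three means are $O(h^2)$.  This proves
\eqref{eq:psi}.

By linearity of $\mathcal L_1$,
\[
\mathcal E_k=\mathcal L_1[\psi]+\mathcal L_2[\varphi_k]
-h\sum_i\mathcal L_2[\sigma^i].
\]
Since $D\varphi_k=\sum_iD\sigma_k^i\Delta W_k^i+O(h)$, we have
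$\mathcal L_2[\varphi_k]=\mathcal L_2[\sigma\Delta W_k]+O(h^{3/2})$.  The term
$\mathcal L_2[\sigma\Delta W_k]$ is $O(h)$ and has conditional mean
$h\sum_i\mathcal L_2[\sigma^i]$.  Together with \eqref{eq:psi}, this gives
\eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Step 1: the recursion and its remainder.}
Part (a) is \eqref{eq:chain}.  The data $f_k$ and $\widetilde p_N$ lie in $L^2$
and each $\mathcal T_k$ has all moments, so H\"older's inequality gives
$\widetilde p_k\in L^\theta$ for every $\theta<2$.  As $\mathcal T_k$ is
$\mathcal F_{t_{k+1}}$-measurable, the tower property yields
$p_k=hf_k+\E_k[\mathcal T_kp_{k+1}]$.  Since $\E_k|\mathcal T_k|^2$ is bounded,
conditional Cauchy--Schwarz and backward induction give $p_k\in L^2$.
Substituting \eqref{eq:step},
\begin{equation}\label{eq:mean}
p_k-\E_kp_{k+1}=h\bigl[f_k+\Lambda_k(\E_kp_{k+1},q_k)\bigr]+e_k,
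\qquad e_k:=\E_k[\mathcal E_kp_{k+1}].
\end{equation}
This is \eqref{eq:recursion}.  The centering and orthogonality of $\xi_{k+1}$
follow from its definition and that of $q_k$.  Splitting $p_{k+1}$ into its
conditional mean and its fluctuation, and using Lemma~\ref{lem:step} and
Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:ek}
|e_k|^2\lesssim h^3|\E_kp_{k+1}|^2+h^2\,\E_k|p_{k+1}-\E_kp_{k+1}|^2 .
\end{equation}

\medskip\noindent
\textbf{Step 2: exact interpolation.}
Put $\check p_T=p_N$ and, for $t\in[t_k,t_{k+1})$,
\[
\check F_t:=h^{-1}(p_k-\E_kp_{k+1}),
\qquad
\check p_t:=\E[p_{k+1}\mid\mathcal F_t]+(t_{k+1}-t)\check F_t .
\]
Then $\check p\in\Sp$ and $\check p_{t_k}=p_k$.  Martingale representation on
each cell gives $\check q\in\Hp$ with
\begin{equation}\label{eq:rep}
-d\check p=\check F\,dt-\check q\,dW,
\qquad
p_{k+1}-\E_kp_{k+1}=\int_{t_k}^{t_{k+1}}\check q\,dW .
\end{equation}
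On the $k$th cell, direct integration and It\^o's isometry give
\begin{equation}\label{eq:proj}
\Pi_h\check p=\E_kp_{k+1}+\tfrac h2\check F,
\qquad \Pi_h\check q=q_k .
\end{equation}
Let $\check\Xi=(\check p,\check q)$ and
$\mathcal N_h=\|\check\Xi\|+\|\check F\|<\infty$.  Summing \eqref{eq:ek} with
the help of \eqref{eq:rep} and \eqref{eq:proj},
\begin{equation}\label{eq:esum}
\|e^h/h\|^2=\sum_kh^{-1}\E|e_k|^2
\lesssim h\,\|\Pi_h\check p-\tfrac h2\check F\|^2+h\,\|\check q\|^2
\lesssim h\,\mathcal N_h^2 .
\end{equation}
By \eqref{eq:proj}, equation \eqref{eq:mean} now reads
\begin{equation}\label{eq:driver}
\check F=f^h+\Lambda^h\Pi_h\check\Xi+\varrho_h,
\qquad
\varrho_h:=\frac{e^h}{h}-\frac h2\Lambda^h(\check F,0),
\qquad
\|\varrho_h\|\lesssim\sqrt h\,\mathcal N_h .
\end{equation}

\medskip\noindent
\textbf{Step 3: comparison with the limit.}
Subtracting the driver in \eqref{eq:bsde} from \eqref{eq:driver} gives
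\begin{gather*}
\check F-F=\Lambda^h\Pi_h(\check\Xi-\Xi)+\tau_h+\varrho_h,\\
\tau_h:=(f^h-f)+\Lambda^h(\Pi_h\Xi-\Xi)+(\Lambda^h-\Lambda)\Xi .
\end{gather*}
Each term of $\tau_h$ tends to zero in $\Hp$.  The first does so by
Assumption~\ref{ass:data}(ii), and the second because $\Pi_h\Xi\to\Xi$.  For
the third, $\Lambda^h\to\Lambda$ boundedly in $dt\otimes d\mathbb P$-measure,
so dominated convergence applies.  Put
\[
d_h:=\|\check p-p\|_{\Sp}+\|\check q-q\|+\|\check F-F\|<\infty ,
\]
so that $\mathcal N_h\lesssim1+d_h$.  For small $h$, Lemma~\ref{lem:energy} gives
\[
d_h\lesssim\|\jet g(S_N)-\jet g(S_T)\|_{L^2}+\|\tau_h\|+\sqrt h\,(1+d_h).
\]
Absorbing $\sqrt h\,d_h$ into the left side shows that $d_h\to0$.

\medskip\noindent
\textbf{Step 4: conclusions.}
Since $q^h=\Pi_h\check q$ and $p_k=\check p_{t_k}$,
\[
\|q^h-q\|\le d_h+\|\Pi_hq-q\|,
\qquad
\|p^h-p\|_{\Sp}\le d_h+\Bigl\|\sup_{|t-t'|\le h}|p_t-p_{t'}|\Bigr\|_{L^2}.
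\]
The last term tends to zero by dominated convergence, because $p\in\Sp$ is
continuous.  This proves (c), and (d) follows by taking coordinates.

As $\mathcal N_h$ stays bounded, \eqref{eq:esum} is $O(h)$.  By
\eqref{eq:rep}, $\xi_{k+1}=\int_{t_k}^{t_{k+1}}(\check q-q^h)\,dW$, so
$\sum_k\E|\xi_{k+1}|^2=\|\check q-q^h\|^2\to0$.  Finally, Cauchy--Schwarz and
Doob's inequality give
\[
\E\max_n\Bigl|\sum_{k\le n}e_k\Bigr|^2\le T\sum_kh^{-1}\E|e_k|^2,
\qquad
\E\max_n\Bigl|\sum_{k\le n}\xi_{k+1}\Bigr|^2\le4\sum_k\E|\xi_{k+1}|^2 ,
\]
which completes (b).
\end{proof}

\section{Reference Stability and QP Recovery}\label{app:recovery}

\begin{proof}[Proof of Theorem~\ref{thm:e2e}]
\textbf{Step 1: paired trajectories.}
Let $\Delta$ denote a reference quantity minus its optimal counterpart.
Quadratic growth gives $\|\Delta u\|\le\epsilon$.  The Lipschitz inverse chart
gives $|\Delta a|\lesssim|\Delta S|+|\Delta u|$, and so
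Assumption~\ref{ass:ref}(i) yields
\begin{equation}\label{eq:lip}
|\Delta b|+|\Delta\sigma|+|\Delta f|+|\Delta\Lambda|
\lesssim|\Delta S|+|\Delta u| .
\end{equation}
Doob's inequality and It\^o's isometry, applied to the state equation, give
\[
\E\sup_{t'\le t}|\Delta S_{t'}|^2
\lesssim\epsilon^2+\int_0^t\E|\Delta S_{t'}|^2dt' .
\]
By Gronwall's lemma, $\|\Delta S\|_{\Sp}\lesssim\epsilon$.

The difference of the two copies of \eqref{eq:bsde} has driver
$\Lambda^{\rm ref}\Delta\Xi+\varrho$, where
$\varrho=\Delta f+(\Delta\Lambda)\Xi^*$.  By \eqref{eq:lip}, boundedness of
$\Xi^*$, and the Lipschitz bound on $\jet g$, we have
$\|\varrho\|+\|\Delta p_T\|_{L^2}\lesssim\epsilon$.  Lemma~\ref{lem:energy}
with $\Pi=I$ gives $\|\Delta\Xi\|\lesssim\epsilon$.  Finally,
$\Delta\zeta=\Delta Z-(\Delta P)\sigma^{\rm ref}-P^*\Delta\sigma$, where
$\sigma^{\rm ref}$ and $P^*$ are bounded.  Hence
$\|\Delta\zeta\|\lesssim\epsilon$, and \eqref{eq:paired} follows.

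\medskip\noindent
\textbf{Step 2: policy error and gap.}
Fix $(t,\omega)$, and write $(\mathbf g^*,Q^*)$ for the QP coefficients at
$\vartheta_\circ^*$.  Choose $\mathbf n$ in the closed cone
$N_{\mathcal K}(\widehat\pi)$ attaining the distance that defines
$r^{\rm qp}$.  Put $\mathbf d=\widehat\pi-\pi^*$ and
$\mathbf w=Q^*\widehat\pi-\mathbf g^*+\mathbf n$.  By
Assumption~\ref{ass:qp}(iii),
\[
|\mathbf w|\lesssim\mathcal R:=r^{\rm qp}
+|\widehat\vartheta-\vartheta_\circ^*| .
\]
Since $\pi^*\in\mathcal K$, we have $\mathbf n^\top\mathbf d\ge0$.  Expanding
the quadratic objective about $\widehat\pi$ therefore gives
\[
0\le G^{\rm qp}
=(Q^*\widehat\pi-\mathbf g^*)^\top\mathbf d
-\tfrac12\mathbf d^\top Q^*\mathbf d
\le|\mathbf w||\mathbf d|-\tfrac12\underline\lambda|\mathbf d|^2 .
\]
This implies both $|\mathbf d|\le2|\mathbf w|/\underline\lambda$ and
$G^{\rm qp}\le|\mathbf w|^2/(2\underline\lambda)$.  Hence
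$|\mathbf d|^2+G^{\rm qp}\lesssim\mathcal R^2$.  By
Assumption~\ref{ass:qp}(i)--(ii) and the triangle inequality,
$\|\mathcal R\|\lesssim\eta$.  Integration proves \eqref{eq:e2e}.
\end{proof}

\end{document}
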